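\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nul}{\mathrm{null}}
\newcommand{\alt}{\mathrm{alt}}
\newcommand{\vX}{\underline{\tilde X}}
\newcommand{\vY}{\underline{\tilde Y}}

\title{Non-Trivial Power of Betting on Predictions by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the power theorem of Tenzer, Tolochinsky and Romano:
for binary data, their imputed e-statistics have expectation greater than one
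under both label shift and concept shift. We generate the null and the
alternative from the same random numbers. Moving to the alternative then never
lowers a prediction and sometimes raises one, which implies the theorem. The
argument uses no outside results, and it covers every positive, strictly
increasing score. It also makes explicit a condition that the original
label-shift proof uses without stating: the estimated class-conditional
probabilities must be ordered like the true ones. We show that the theorem is
false without this condition.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In many testing problems, outcomes are expensive and covariates are cheap. For
instance, a human grader may be needed to decide whether a language model
answered correctly ($Y$), whereas the verdict of an automatic judge ($X$) costs
almost nothing. Writing $\theta=P(Y=1)$, the question of whether accuracy has
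risen above a reference level is the problem
\[
(\mathcal P_1)\qquad H_0:\ \theta=\theta^\nul
\quad\text{versus}\quad H_1:\ \theta>\theta^\nul .
\]
If $X$ instead records the topic of the question, we may ask whether accuracy
has risen on some topic and fallen on none. With $\theta(x)=P(Y=1\mid X=x)$,
this is the problem
\[
\begin{aligned}
(\mathcal P_2^+)\qquad H_0:\ &\theta(x)=\theta^\nul(x)\ \text{ for all }x,\\
H_1:\ &\theta(x)\ge\theta^\nul(x)\ \text{ for all }x,\text{ strictly for some }x.
\end{aligned}
\]
The first problem is studied under \emph{label shift}, where the two hypotheses
share $P_{X\mid Y}$. The second is studied under \emph{concept shift}, where
they share $P_X$.

\citet{ttr}, henceforth TTR, test these hypotheses by betting on predictions.
They fit a classifier to a few labeled points, impute labels for the unlabeled
points, and compare a score of the imputed labels with the scores of simulated
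null data. Their main theoretical result is that the resulting bet is favorable
under the alternative, however inaccurate the classifier may be. It has one part
for each regime (their Theorems 4.1 and 4.2, stated formally as Theorems B.4 and
B.7).

The predictions are dependent, because they all come from one fitted classifier.
TTR therefore study the number of predicted ones as a mixture distribution, in
six auxiliary results on stochastic dominance. This leads us to ask: \emph{can
the null and the alternative be compared without studying the distribution of
the predictions?}

\subsection*{Preview of Our Proof and Main Contributions}

Our first contribution, described in Sections~\ref{sec:method}
and~\ref{sec:power}, is a proof that compares the two hypotheses outcome by
outcome, so that the dependence among predictions plays no role. It consists of
one lemma and one paragraph per regime, and is given in full in
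Appendix~\ref{app:proofs}. It treats the population, finite-sample and
conditional e-statistics together, for all sample sizes. It also gives more than
the original theorem. The score need not be additive, $X$ may be independent of
$Y$, and under concept shift $X$ may be any discrete variable.

Our second contribution concerns the label-shift statement. Its classifier
contains estimates of $P(X=1\mid Y=0)$ and $P(X=1\mid Y=1)$. TTR assume an order
for these two probabilities, but their proof also uses that order for the
estimates. We state this as a hypothesis, and show in Appendix~\ref{app:order}
that no proof can dispense with it.

\section{Background and related work}

\subsection{Testing by betting: e-values and power}

A non-negative statistic is an \emph{e-statistic} if its null expectation is at
most one. It can be read as the payoff of a unit bet against the null. Following
TTR, we say that it has \emph{non-trivial power} against an alternative if its
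expectation under that alternative exceeds one. When data arrive in steps, the
null expectation is taken conditionally on the past $\F_{t-1}$. The running
product $S_t$ of the payoffs is then a non-negative supermartingale with
$S_0=1$, and Ville's inequality gives
$P_{H_0}(\exists t: S_t\ge1/\alpha)\le\alpha$. See \citet{rw} for an
introduction.

\subsection{Related work}

The closest work is TTR, to whom the statistics, the classifiers and the power
theorem are due. We know of no other proof of that theorem. Their finite-sample
statistic is a soft-rank e-value \citep{wr,rw}, and the symmetry argument that we
repeat to compute its null mean is the standard one. \citet{der} study the
logarithmic growth of soft-rank e-values built from unnormalized likelihood
ratios.

Our tool is classical. Ordering distributions by realizing them on one
probability space goes back at least to \citet{lehmann} and is textbook material
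\citep{lindvall,ss}. \citet{bck} give a recent application to the validity of
permutation tests. TTR themselves use shared uniform variables at one point, to
compare two binomial distributions (their Proposition B.9). They also use the
monotonicity of the soft-rank ratio, applied to the shares of the simulated
batches. The difference here is that we couple the entire experiment, including
the randomness of the classifier, and apply monotonicity directly to the observed
batch. This replaces their Propositions B.5, B.6 and B.8--B.10 and their Lemma
B.11. Under concept shift we also use the familiar view of sampling from an
empirical distribution as copying a random donor, known as hot-deck imputation
\citep{al}.

\section{Our Method: Coupling the Predictions}
\label{sec:method}

Fix integers $n,N,M\ge1$. A \emph{batch} consists of labeled data
$D=\{(X_i,Y_i)\}_{i=1}^n$, drawn i.i.d.\ from $P_{XY}$, and independent unlabeled
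data $\vX=(\tilde X_1,\dots,\tilde X_N)$, drawn i.i.d.\ from $P_X$. A learning
algorithm $\A$ turns a batch into predictions $\vY=\A[D,\vX]\in\{0,1\}^N$. If
$\A$ is randomized, it uses fresh randomness for each batch.

Throughout, the score $K:\{0,1\}^N\to(0,\infty)$ is strictly increasing in each
coordinate. This includes the scores in TTR's theorem, which are
$K(\underline y)=\sum_j\psi(y_j)$ with $0<\psi(0)<\psi(1)$.

\subsection{Batch Mode: Imputed E-Statistics}
\label{sec:batch}

Let $\vY$ be the predictions on the observed batch. Let $\vY^1,\dots,\vY^M$ be
the predictions on $M$ null batches, drawn independently of each other and of the
observed batch. The population and finite-sample \emph{imputed e-statistics} are
\begin{equation}
\label{eq:stats}
e=\frac{K(\vY)}{\mu},\qquad
\breve e=\frac{(M+1)K(\vY)}{K(\vY)+T},\qquad\text{where}\quad
\mu=\E[K(\vY^1)],\quad T=\sum_{m=1}^M K(\vY^m).
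\end{equation}
We write $\E_\alt$ for expectation when the observed batch comes from a
distribution $P^\alt_{XY}$. The other $M$ batches always come from the null.

A \emph{coupling} is a pair $(\vY^\nul,\vY^\alt)$ of random vectors on one
probability space, distributed as the predictions on a batch from $P^\nul_{XY}$
and from $P^\alt_{XY}$, respectively. Both statistics increase with the observed
score and have null mean one, which gives the following.

\begin{lemma}[Informal]
If some coupling never lowers a prediction and sometimes raises one, then $e$ and
$\breve e$ have non-trivial power.
\end{lemma}

Appendix~\ref{app:lemma} contains the formal statement and its proof.

\subsection{Sequential Mode}
\label{sec:seq}

The conditional e-statistic $\breve e_t$ is $\breve e$ computed from $M+1$ fresh
batches at step $t$. Its score $K_t$, and any estimates built into $\A$, may
depend on the past $\F_{t-1}$, in which we include all previously collected null
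data. Given $\F_{t-1}$, these choices are constants and the fresh batches keep
their distribution. Hence, as TTR also observe, a batch result $\E_\alt[\breve
e]>1$ that applies to the choices made at step $t$ yields
\begin{equation}
\label{eq:seq}
\E_\alt[\breve e_t\mid\F_{t-1}]>1\quad\text{almost surely, and so}\quad
\E_\alt[\breve e_t]>1 .
\end{equation}
It remains to exhibit one coupling for each regime.

\section{Power Analysis in the Binary Case}
\label{sec:power}

\subsection{Non-Trivial Power under Label Shift}
\label{sec:ls}

Let $X$ and $Y$ be binary, and let $a_y=P(X=1\mid Y=y)$, which is common to both
hypotheses. Let $\hat a_y$ be an estimate of $a_y$ from past null data. As in
TTR's proof, the estimates are held fixed and lie in $(0,1)$. Put
$\hat P(1\mid y)=\hat a_y$ and $\hat P(0\mid y)=1-\hat a_y$, and let $\bar Y$ be
the mean label in $D$. For $\tau\in(0,1)$, the \emph{threshold classifier} is
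\begin{equation}
\label{eq:threshold}
\A_\tau[D,x]=\one\{\pi(\bar Y,x)>\tau\},\qquad
\pi(u,x)=\frac{u\,\hat P(x\mid1)}{u\,\hat P(x\mid1)+(1-u)\,\hat P(x\mid0)} .
\end{equation}

\begin{theorem}[Informal]
Suppose that $a_0\le a_1$ and $\hat a_0\le\hat a_1$. Under label shift, the
threshold classifier gives $e$, $\breve e$ and $\breve e_t$ non-trivial power
against every alternative in $\mathcal P_1$.
\end{theorem}

The formal statement and proof are in Appendix~\ref{app:ls}. The idea is that the
classifier reads only $n+N$ independent bits, namely the labels in $D$ and the
unlabeled covariates, and raising $\theta$ can only switch these bits on.

If $\hat a_0>\hat a_1$, the classifier treats $X=1$ as evidence for $Y=0$, and
the bet can be unfavorable (Appendix~\ref{app:order}). The user can check the
order before betting, or enforce it by sorting the two estimates.

\subsection{Non-Trivial Power under Concept Shift}
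\label{sec:cs}

Let $\hat\theta_D(x)$ be the mean of the labels $Y_i$ with $X_i=x$. As in TTR,
it is zero if there are no such labels. The \emph{Bayes classifier} draws,
independently given the batch,
\begin{equation}
\label{eq:bayes}
\tilde Y_j\sim\mathrm{Ber}\bigl(\hat\theta_D(\tilde X_j)\bigr),\qquad j=1,\dots,N.
\end{equation}

\begin{theorem}[Informal]
Under concept shift, the Bayes classifier gives $e$, $\breve e$ and $\breve e_t$
non-trivial power against every alternative in $\mathcal P_2^+$.
\end{theorem}

The formal statement and proof are in Appendix~\ref{app:cs}. Here the idea is
that each prediction is a copy of a randomly chosen label, so raising the labels
raises the predictions.

The same two couplings, read in the opposite direction, show that the tests are
valid for one-sided composite nulls (Appendix~\ref{app:composite}).

\section{Conclusions and Future Work}

We derived the power theorem for betting on predictions from a single fact: with
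the random numbers held fixed, the predictions increase with the parameter under
test. This fact also explains why the label-shift estimates must be correctly
ordered.

Like the original theorem, our result concerns the expected payoff. The growth of
wealth is governed by the expected logarithm of the payoff, which we have not
bounded. The question raised by TTR about growth rates and stopping times is
therefore not addressed here.

\section*{Impact Statement}

This work is theoretical. Its one practical consequence is that users of the
label-shift test should check the order of their two estimates.

\newpage
\appendix

\section{Proofs}
\label{app:proofs}

Inequalities between vectors are coordinatewise. The statistics in
\eqref{eq:stats} take finitely many values, so all expectations are finite.

\subsection{Proof for Subsection~\ref{sec:batch}}
\label{app:lemma}

\begin{lemma}
\label{lem:main}
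If a coupling satisfies $\vY^\nul\le\vY^\alt$, then $\E_\alt[e]\ge1$ and
$\E_\alt[\breve e]\ge1$. If it satisfies $\vY^\nul\ge\vY^\alt$, then both
expectations are at most one. In either case the conclusions are strict if
$P(\vY^\nul\ne\vY^\alt)>0$.
\end{lemma}

\begin{proof}
Put $R=K(\vY^\nul)$ and $R'=K(\vY^\alt)$, and draw the $M$ null batches
independently of the coupling. Then
\[
\E\Bigl[\frac R\mu\Bigr]=1
\qquad\text{and}\qquad
\E\Bigl[\frac{(M+1)R}{R+T}\Bigr]=1 .
\]
The first identity is the definition of $\mu$. The second holds because the
$M+1$ i.i.d.\ scores that make up $R+T$ have equal expected shares of their sum.
Replacing $R$ by $R'$ turns the two expectations into $\E_\alt[e]$ and
$\E_\alt[\breve e]$. The claims follow, since both integrands are strictly
increasing in $R$ and $K$ is strictly increasing in each coordinate.
\end{proof}

\subsection{Proof for Subsection~\ref{sec:ls}}
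\label{app:ls}

\begin{theorem}
\label{thm:ls}
Assume label shift with $a_0\le a_1$ and $0\le\theta^\nul<\theta^\alt\le1$. Use
the classifier \eqref{eq:threshold} with $\hat a_0\le\hat a_1$. Then
$\E_\alt[e]>1$, $\E_\alt[\breve e]>1$, and \eqref{eq:seq} holds.
\end{theorem}

\begin{proof}
When $P(Y=1)=\theta$, we have $P(X=1)=q(\theta):=a_0+(a_1-a_0)\theta$. The
classifier ignores the covariates in $D$. We may therefore generate its inputs
from independent uniform variables $U_1,\dots,U_n,V_1,\dots,V_N$ on $(0,1)$, the
same for every $\theta$:
\[
Y_i=\one\{U_i\le\theta\},\qquad \tilde X_j=\one\{V_j\le q(\theta)\}.
\]
Both $\bar Y$ and $\tilde X_j$ are non-decreasing in $\theta$. The posterior
$\pi(u,x)$ is non-decreasing in $u$, and also in $x$, because
$\hat a_0\le\hat a_1$ gives $\pi(u,0)\le u\le\pi(u,1)$. Hence
$\vY^\nul\le\vY^\alt$. With probability $(\theta^\alt-\theta^\nul)^n>0$, every
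$U_i$ lies in $(\theta^\nul,\theta^\alt]$. On this event $\bar Y$ moves from $0$
to $1$, and so does every prediction, since $\pi(0,x)=0$ and $\pi(1,x)=1$. Now
apply Lemma~\ref{lem:main}, conditionally on $\F_{t-1}$ in the case of
\eqref{eq:seq}.
\end{proof}

\paragraph{Remark.}
Estimates equal to $0$ or $1$ can make \eqref{eq:threshold} undefined. With the
convention $0/0=0$, the proof covers them too, provided that $a_0<a_1$ and
$\hat a_0<\hat a_1$. Indeed, $\pi$ is still non-decreasing in both arguments,
with $\pi(0,x)=0$ and $\pi(1,1)=1$. Add the requirement $V_1\le q(\theta^\alt)$
to the event above. Its probability stays positive, and on it the first
prediction moves from $0$ to $1$.

\subsection{Proof for Subsection~\ref{sec:cs}}
\label{app:cs}

\begin{theorem}
\label{thm:cs}
Assume concept shift with $X$ discrete. Suppose that
$\theta^\nul(x)\le\theta^\alt(x)$ for all $x$, with strict inequality at some
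$x_*$ such that $P(X=x_*)>0$. Use the classifier \eqref{eq:bayes}. Then
$\E_\alt[e]>1$, $\E_\alt[\breve e]>1$, and \eqref{eq:seq} holds.
\end{theorem}

\begin{proof}
Draw all the covariates $X_i,\tilde X_j$ independently from $P_X$. Given these,
choose $I_j$ uniformly from $\{i:X_i=\tilde X_j\}$, independently for each $j$.
Take further independent uniform variables $U_1,\dots,U_n$ on $(0,1)$. Using the
same draws under both hypotheses, set
\[
Y_i=\one\{U_i\le\theta(X_i)\},\qquad \tilde Y_j=Y_{I_j},
\]
with $\tilde Y_j=0$ if there is no index to choose. Given the batch, the
$\tilde Y_j$ are independent with means $\hat\theta_D(\tilde X_j)$, as
\eqref{eq:bayes} requires. Passing from $\theta^\nul$ to $\theta^\alt$ lowers no
label, so $\vY^\nul\le\vY^\alt$. With positive probability we have
$X_1=\tilde X_1=x_*$, $I_1=1$ and $\theta^\nul(x_*)<U_1\le\theta^\alt(x_*)$. On
this event $\tilde Y_1$ moves from $0$ to $1$. Now apply Lemma~\ref{lem:main} as
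before.
\end{proof}

\paragraph{Remark.}
TTR take $X$ binary and assume $P(X=1\mid Y=0)<P(X=1\mid Y=1)$. This forces both
values of $X$ to have positive probability, so their statement is a special case
of Theorem~\ref{thm:cs}.

\section{Extension to Composite Nulls}
\label{app:composite}

For the two classifiers above, the couplings also recover the validity results in
Appendices C and D of TTR.

\begin{corollary}
Keep the regime and the classifier of Theorem~\ref{thm:ls} or
Theorem~\ref{thm:cs}, but let the observed data have a parameter
$\theta\le\theta^\nul$ (at every $x$, under concept shift). Then $\E[e]\le1$,
$\E[\breve e]\le1$ and $\E[\breve e_t\mid\F_{t-1}]\le1$.
\end{corollary}

\begin{proof}
In both constructions the predictions are non-decreasing in $\theta$, so the
second case of Lemma~\ref{lem:main} applies.
\end{proof}

\section{The Order of the Estimates Is Necessary}
\label{app:order}

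Nothing in this appendix is used in the proofs above. Theorem B.4 of TTR assumes
$a_0<a_1$ and does not mention the order of $\hat a_0$ and $\hat a_1$. The order
enters in the proof of their Proposition B.6, where the increment
$\A[D_0,1]-\A[D_0,0]$ is treated as non-negative. We show that the statement fails
without it.

\subsection{A Numerical Counterexample}

Take $N=M=1$ and $K(y)=1+y$. Let $p(\theta)$ be the probability that the single
prediction equals one. Checking the four cases gives
$\breve e=1+(\tilde Y-\tilde Y^1)/3$, so
\begin{equation}
\label{eq:small}
\E_\alt[e]-1=\frac{p(\theta^\alt)-p(\theta^\nul)}{1+p(\theta^\nul)},\qquad
\E_\alt[\breve e]-1=\frac{p(\theta^\alt)-p(\theta^\nul)}{3}.
\end{equation}
Let $n=5$, $\tau=1/2$, $(a_0,a_1)=(0.1,0.9)$ and
$(\hat a_0,\hat a_1)=(0.9,0.1)$. The classifier predicts one at $x=1$ exactly
when $\bar Y>0.9$, and at $x=0$ exactly when $\bar Y>0.1$. Thus
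\[
p(\theta)=q(\theta)\,\theta^5+\bigl(1-q(\theta)\bigr)\bigl(1-(1-\theta)^5\bigr),
\qquad q(\theta)=0.1+0.8\,\theta .
\]
This gives $p(0.5)=0.5$ and $p(0.6)=0.4608$. For $\theta^\nul=0.5$ and
$\theta^\alt=0.6$, both statistics therefore have expectation below one.

\subsection{Every Reversed Pair of Estimates Fails}

\begin{proposition}
Let $a_0<a_1$ and $0<\hat a_1<\hat a_0<1$. For any $\tau,N,M$ and $K$, there are
$0<\theta^\nul<\theta^\alt<1$ such that $\E_\alt[e]<1$ and $\E_\alt[\breve e]<1$
for all large $n$.
\end{proposition}

\begin{proof}
The reversed order gives $\pi(\tau,1)<\tau<\pi(\tau,0)$. By continuity, there is
an open interval $J\subset(0,1)$ around $\tau$ such that $\A_\tau[D,x]=1-x$
whenever $\bar Y\in J$. Choose $\theta^\nul<\theta^\alt$ in $J$. By the law of
large numbers, all $M+1$ batches have $\bar Y\in J$ with probability tending to
one as $n\to\infty$. Since $K$ takes finitely many positive values, $\E_\alt[e]$
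and $\E_\alt[\breve e]$ converge to their values for the fixed rule
$x\mapsto1-x$. For this rule, the coupling $\tilde X_j=\one\{V_j\le q(\theta)\}$
gives $\vY^\nul\ge\vY^\alt$. The two vectors differ with positive probability,
because $q(\theta^\nul)<q(\theta^\alt)$. By Lemma~\ref{lem:main}, both limits are
below one.
\end{proof}

\subsection{Averaging over the Estimates Does Not Help}

One might hope that $a_0<a_1$ suffices if the expectation also runs over the past
null data. It does not. Take $N=M=1$, $K(y)=1+y$, $\tau=1/2$,
$(a_0,a_1)=(0.8,0.9)$ and $0<\theta^\nul<\theta^\alt<1/3$. Let $\hat a_y$ be the
empirical mean of $X$ in two null observations from class $y$, and use the
convention $0/0=0$.

Each $\hat P(x\mid y)$ lies in $\{0,\tfrac12,1\}$. So when $0<\bar Y<1/3$, the
classifier predicts one at $x$ exactly when $\hat P(x\mid0)=0<\hat P(x\mid1)$.
It is then the rule $x\mapsto x$ with probability $0.2^2(1-0.1^2)=0.0396$, the
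rule $x\mapsto1-x$ with probability $0.8^2(1-0.9^2)=0.1216$, and identically zero
otherwise. Put $q_0=q(\theta^\nul)$ and $\Delta=q(\theta^\alt)-q_0>0$. Under both
hypotheses, $P(0<\bar Y<1/3)\to1$ as $n\to\infty$. Averaging \eqref{eq:small}
over the estimates therefore gives
\[
\E_\alt[e]-1\to\Delta\Bigl(\frac{0.0396}{1+q_0}-\frac{0.1216}{2-q_0}\Bigr)<0,
\qquad
\E_\alt[\breve e]-1\to\frac{\Delta\,(0.0396-0.1216)}{3}<0 .
\]

\end{document}
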